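\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{When Does Foresight Matter\\ in Hierarchical Congestion Population Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a hierarchical congestion game, a user learns the random errors in path costs one level at a time. We ask when the same flows can be produced by users who know all their errors in advance and take the best complete itinerary. The answer depends on the ratio $R$ of the rationality parameters of adjacent levels, the largest number $n$ of subnetworks on one path, and the largest number $r$ of paths sharing one subnetwork. The condition $R\ge r+6n$ is sufficient on every network, and $R\ge\max\{r,n/11\}$ is necessary on every network in which each choice has a direct alternative. For $n=1$ the exact threshold is $r$, and for $r=1$ the best universal threshold is $n$. The classical condition for nested logit is the case $n=r=1$. The main tool is a criterion of complete monotonicity whose constants do not depend on the number of variables.
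\end{abstract}

\section{Problem Statement}

We begin with the multistage traffic model of Dvurechensky, Gasnikov, Gasnikova, Matsievsky, Rodomanov and Usik \cite{DGG}, and then formulate our question and its answer.

The network has $m\ge2$ levels. Level $k$ has a nonempty finite set $W^k$ of correspondences (source--sink pairs), and each $w\in W^k$ has a nonempty finite set of paths $P_w$. Put
\[
P^k=\coprod_{w\in W^k}P_w,\qquad P=\coprod_{k=1}^mP^k,\qquad W=\coprod_{k=1}^mW^k .
\]
An edge of level $k$ is either \emph{ordinary}, with a cost $t_e$, or \emph{compound}. A compound edge is a correspondence $u\in W^{k+1}$, and a user crosses it along a path from $P_u$. We write $u\in p$ if the path $p$ contains the compound edge $u$. Level $m$ has no compound edges. Different top-level correspondences interact only through the costs, so we consider one at a time: $W^1=\{o\}$, the demand is $1$, and every $u\ne o$ lies on some path.

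Let $v_p$ be the utility of the ordinary part of $p$. For given costs it equals $v_p(t)=-\sum_et_e$, the sum being over the ordinary edges of $p$. Level $k$ has a rationality parameter $\gamma^k>0$, which we also write as $\gamma_p$ or $\gamma_w$ for $p\in P^k$, $w\in W^k$. A user in \cite{DGG} sees independent Gumbel errors on the paths of the current level and averages over the later levels. Thus, for $p\in P_w$,
\[
g_p(v)=v_p+\sum_{u\in p}\psi_u(v),\qquad
\psi_w(v)=\gamma_w\ln\sum_{p\in P_w}e^{g_p(v)/\gamma_w},
\]
and the flows are
\begin{equation}\label{eq:logit}
x_p(v)=d_w\pi_p,\qquad \pi_p=e^{(g_p(v)-\psi_w(v))/\gamma_w},\qquad d_o=1,\qquad d_u=\sum_{p\ni u}x_p(v).
\end{equation}
By the chain rule, $x=\nabla\psi_o$.

A \emph{fully informed} user maximizes the total utility over all levels at once. The optimal values satisfy
\begin{equation}\label{eq:hard}
h_w(v)=\max_{p\in P_w}\Bigl\{v_p+\sum_{u\in p}h_u(v)\Bigr\}.
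\end{equation}
Let $p_w$ be the maximizer, with ties broken in a fixed order. Define $\hat x(v)$ by \eqref{eq:logit} with $\pi_p$ replaced by the indicator of $p=p_w$. Then $\hat x_p$ counts the uses of $p$ in the best itinerary, and $\hat x=\nabla h_o$ almost everywhere.

\begin{definition}
The model is \emph{consistent with full information} (in short, \emph{consistent}) if there is a random vector $\xi\in\R^P$, whose law does not depend on $v$, such that
\begin{equation}\label{eq:cons}
\E\,\hat x(v+\xi)=x(v)\qquad\text{for all }v\in\R^P .
\end{equation}
\end{definition}

As in \cite{DGG}, a user has one error for each path of each level. Here the errors may have any joint law, and they are all known before the trip. The question is which models are consistent. For $k<m$ put
\[
R_k=\frac{\gamma^k}{\gamma^{k+1}},\qquad
n_k=\max_{p\in P^k}\#\{u:u\in p\},\qquad
r_k=\max_{u\in W^{k+1}}\#\{p:u\in p\},
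\]
and for integers $n,r\ge1$ let
\[
\kappa(n,r)=\begin{cases}n+r-1,& n\le2\ \text{ or }\ r=1,\\ \min\{nr,\ r+6n\},&\text{otherwise.}\end{cases}
\]
A path without compound edges is called \emph{direct}. The network is \emph{regular} if every correspondence has at least two paths, at least one of which is direct.

\begin{theorem}[Consistency with full information]\label{th:main}
\begin{enumerate}
\item[(a)] On any network, the model is consistent if $R_k\ge\kappa(n_k,r_k)$ for all $k<m$.
\item[(b)] On a regular network, consistency implies $R_k\ge\max\{r_k,\ n_k/11\}$ for all $k<m$.
\item[(c)] For every integer $n\ge1$ and every $0<R<n$ there is a regular two-level network with $n_1=n$ and $r_1=1$ on which the model with $R_1=R$ is not consistent.
\end{enumerate}
\end{theorem}

So on every regular network the critical ratio is $n_k+r_k$ up to an absolute factor, whatever the size and the depth. If all $n_k=1$, then (a) and (b) meet, and the exact condition is $R_k\ge r_k$. The necessity statement varies the utilities of paths independently. Theorem~\ref{th:eq} gives its version for edge costs.

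For $n_k=r_k=1$, formula \eqref{eq:logit} is the nested logit model, and Theorem~\ref{th:main} reduces to the condition $\gamma^k\ge\gamma^{k+1}$ of Williams, Daly and Zachary, and McFadden \cite{Wil,DZ,McF}. Cardell \cite{Car} and Galichon \cite{Gal} give the corresponding decomposition of the errors, which involves positive stable laws. Luparello \cite{Lup} compares sequential and fully informed choice in this case. Generalized extreme value models on networks \cite{DB,OHA} also require only monotone parameters, but the errors of complete alternatives there need not be sums over their parts. Additive errors are used in stochastic assignment \cite{DS} and in perturb-and-MAP sampling \cite{PY}, where in general they give no closed formula for the flows. We are not aware of an earlier criterion for \eqref{eq:cons} that allows subnetworks in series or shared subnetworks.

\section{General Decomposition of Gumbel Vectors}

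This section contains the analytic part of the argument, which does not refer to networks. A \emph{standard Gumbel} variable is $G=-\ln X$, where $X$ is exponential with mean $1$. Its characteristic function is $\E e^{i\omega G}=\Gamma(1-i\omega)$.

Let $U$ be a finite set and $\mathcal P$ a finite family of its subsets, in which repeated and empty sets are allowed. Let $r_u$ be the number of members of $\mathcal P$ containing $u$. Given $R>0$, we look for a random vector $\eta\in\R^{\mathcal P}$ such that
\begin{equation}\label{eq:dec}
\eta_p+\frac1R\sum_{u\in p}G_u,\quad p\in\mathcal P,\quad\text{are independent standard Gumbel variables}
\end{equation}
whenever the $G_u$ are independent standard Gumbel variables, independent of $\eta$. In other words, $\eta$ must cancel exactly the dependence created by the shared terms.

A smooth function $F$ on $(0,\infty)^N$ is \emph{completely monotone} (CM) if $(-1)^{|j|}\partial^jF\ge0$ for every multi-index $j$. By the Bernstein--Hausdorff--Widder--Choquet theorem (see \cite[Theorem 2.2]{SS}), this holds if and only if $F$ is the Laplace transform of a positive measure on $[0,\infty)^N$. Products of CM functions are CM. So are $z_u^{-\beta}$ and $\exp(-\tau z_u^\lambda)$ for $\beta,\tau\ge0$ and $0<\lambda\le1$. Hence the following operations preserve complete monotonicity:
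\begin{equation}\label{eq:ops}
F(z)\mapsto z_u^{-\beta}F(z),\qquad F(z)\mapsto F(z_1^\lambda,\dots,z_N^\lambda).
\end{equation}

\subsection{Reduction to complete monotonicity}

For $a\in(0,\infty)^{\mathcal P}$ and $z\in(0,\infty)^U$ define
\[
B_p(z)=\prod_{u\in p}z_u^{1/R},\qquad
F_a(z)=\prod_{u\in U}z_u^{-(1-r_u/R)}\,\exp\Bigl(-\sum_{p\in\mathcal P}a_pB_p(z)\Bigr).
\]
Products and quotients of vectors are taken coordinatewise.

\begin{lemma}\label{lem:red}
If $F_a$ is CM for every $a$, then a vector $\eta$ satisfying \eqref{eq:dec} exists.
\end{lemma}
\begin{proof}
The function $y\mapsto F_a(\mathbf 1+y)/F_a(\mathbf 1)$ is the Laplace transform of a probability measure $\nu_a$ on $[0,\infty)^U$, which depends weakly continuously on $a$. Let $X$ have the density $F_a(\mathbf 1)=\exp(-\sum_pa_p)$, so that the $X_p$ are independent exponential variables. Given $X$, let $T$ have the law $\nu_X$. For bounded measurable $\varphi$ and $z>0$,
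\[
\E\bigl[\varphi(X)e^{-\langle z-\mathbf 1,T\rangle}\bigr]=\int\varphi(a)F_a(z)\,da .
\]
Let $\lambda\in(0,\infty)^U$. We have $F_a(\lambda z)=\prod_u\lambda_u^{-(1-r_u/R)}F_{B(\lambda)a}(z)$, and the map $a\mapsto B(\lambda)a$ has Jacobian $\prod_u\lambda_u^{r_u/R}$. Therefore
\[
\Bigl(\prod_u\lambda_u\Bigr)\E\bigl[\varphi(B(\lambda)X)\,e^{-\langle z-\mathbf 1,\lambda T\rangle}e^{-\langle\lambda-\mathbf 1,T\rangle}\bigr]
=\E\bigl[\varphi(X)e^{-\langle z-\mathbf 1,T\rangle}\bigr].
\]
By uniqueness of Laplace transforms, every bounded measurable $\Phi$ satisfies
\[
\E\bigl[\Phi(B(\lambda)X,\lambda T)\,e^{-\langle\lambda-\mathbf 1,T\rangle}\bigr]=\E\,\Phi(X,T)\prod_u\lambda_u^{-1}.
\]
The choice $\Phi=1$ shows that the $T_u$ are independent exponential variables with mean $1$. So $Y=X/B(T)$ is defined almost surely. It is unchanged by $(X,T)\mapsto(B(\lambda)X,\lambda T)$. Taking for $\Phi$ a function of $Y$, we see that $Y$ and $T$ are independent. Put $\eta_p=-\ln Y_p$ and $G_u=-\ln T_u$. The sums in \eqref{eq:dec} are then $-\ln X_p$.
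\qed
\end{proof}

\subsection{Criterion of complete monotonicity}

For sets of size two, the required positivity follows from a formula of Sabot, Tarr\`es and Zeng \cite[Theorem 1]{STZ}, found in the study of reinforced random walks. It says that, for any $c_{uu'}\ge0$, the function
\begin{equation}\label{eq:stz}
\prod_uz_u^{-1/2}\exp\Bigl(-\sum_{\{u,u'\}}c_{uu'}\sqrt{z_uz_{u'}}\Bigr),
\end{equation}
with the sum over pairs of distinct elements, is the Laplace transform of an explicit nonnegative density. The exponent $1/2$ does not depend on how many pairs contain $u$. We need the same feature for sets of any size, where we have no explicit density. Instead we prove that the derivatives never vanish, eliminating one variable at a time. This way of preserving the absence of zeros is borrowed from proofs of Lee--Yang theorems, such as \cite{LS}.

Let $\Omega=\mathbb C\setminus(-\infty,0]$ and $S=\{z\ne0:|\arg z|\le3\pi/4\}$. Powers are principal.

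\begin{lemma}\label{lem:one}
Let $F$ be holomorphic and without zeros on $\Omega$, and put $\rho=-zF'/F$. Suppose that $\re\rho\ge1+\delta$ on $S$ for some $\delta>2/3$. Then $F^{(j)}(y)\ne0$ for all $y>0$ and $j\ge0$.
\end{lemma}
\begin{proof}
By scaling we may take $y=1$. Suppose that $F^{(j)}(1)=0$, so $j\ge1$. Then $K(z)=F(z)(z-1)^{-j-1}$ has zero residue at $1$. Hence it has a meromorphic primitive $H$ on $\Omega$, whose only pole is at $1$ and has order $j$. Integrating the bound on $\re\rho$ along a ray gives
\begin{equation}\label{eq:ray}
|F(\theta z)|\le\theta^{-1-\delta}|F(z)|,\qquad z\in S,\ \theta\ge1 .
\end{equation}
So $H$ has a limit as $z\to\infty$ in $S$, and we normalize this limit to be $0$. The function $b=H/(zK)$ is holomorphic on $\Omega$. Differentiating $H=zKb$ gives
\begin{equation}\label{eq:ode}
zb'(z)+\Bigl(1-\rho(z)-\frac{(j+1)z}{z-1}\Bigr)b(z)=1,\qquad z\ne1 .
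\end{equation}

We first bound $b$. If $z\in S$ and either $|z|>1$ or $|\arg z|=3\pi/4$, then $|\theta z-1|\ge|z-1|$ for $\theta\ge1$. By \eqref{eq:ray},
\[
|b(z)|=\Bigl|\int_1^\infty\frac{K(\theta z)}{K(z)}\,d\theta\Bigr|\le\frac1\delta .
\]
If $z\in S$ and $|z|\le1/2$, then $|K(\theta z)/K(z)|\le3^{j+1}\theta^{-1-\delta}$ for $1\le\theta\le1/(2|z|)$. Integrating from $z$ to $z^*=z/(2|z|)$ gives $|b(z)|\le3^{j+1}(|b(z^*)|+1/\delta)$. Thus $b$ is bounded on $S$, and the Phragm\'en--Lindel\"of principle yields $|b|\le1/\delta$ on all of $S$.

The variable $\zeta=z^{2/3}$ maps the interior of $S$ onto the right half-plane. There the Schwarz--Pick lemma gives $|db/d\zeta|\le1/(2\delta\re\zeta)$. If $\re z>0$, then $|\arg\zeta|<\pi/3$, and hence
\begin{equation}\label{eq:small}
|zb'(z)|=\frac23|\zeta|\Bigl|\frac{db}{d\zeta}\Bigr|\le\frac{2}{3\delta}<1 .
\end{equation}

Let $D$ be the closed disc with diameter $[\delta/(1+\delta+j),\,1]$. It lies in the open right half-plane. The M\"obius map $\rho\mapsto(\rho-1)/(\rho+j)$ sends $\{\re\rho\ge1+\delta\}$ into $D\setminus\{1\}$. By Brouwer's theorem there is $z\in D\setminus\{1\}$ with $z=(\rho(z)-1)/(\rho(z)+j)$. At this point the bracket in \eqref{eq:ode} vanishes, so $zb'(z)=1$. This contradicts \eqref{eq:small}.
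\qed
\end{proof}

Call a function $F$ on $\Omega^N$ \emph{admissible} if it is holomorphic, has no zeros, and satisfies $\re(-z_u\partial_uF/F)\ge3$ for $u=1,\dots,N$. For $N=0$ this means a nonzero constant.

\begin{lemma}\label{lem:step}
If $F$ is admissible on $\Omega^N$, $N\ge1$, then for any $y>0$ and $j\ge0$ the function $\tilde F(z')=\partial_1^jF(y,z')$ is admissible on $\Omega^{N-1}$.
\end{lemma}
\begin{proof}
Fix $z'=(z_2,\dots,z_N)$. Let $q$ be holomorphic on $\Omega$ with $\re q>0$. In the variable $\zeta=\sqrt{z_1}$, the Schwarz--Pick lemma gives $|dq/d\zeta|\le\re q/\re\zeta$. So on $S$
\[
\Bigl|\frac{z_1q'(z_1)}{q(z_1)}\Bigr|\le\frac1{2\cos(3\pi/8)}<1.31 .
\]
Lemma~\ref{lem:one} therefore applies to $qF(\cdot,z')$ with $\delta=0.69$, and
\begin{equation}\label{eq:nz}
\partial_1^j(qF)(y,z')\ne0 .
\end{equation}
The choice $q=1$ gives $\tilde F(z')\ne0$. Now let $u\ge2$ and $\re\lambda<3$. The function $q=-z_u\partial_uF/F-\lambda$ of $z_1$ has positive real part, and \eqref{eq:nz} becomes $-z_u\partial_u\tilde F-\lambda\tilde F\ne0$. Hence $-z_u\partial_u\tilde F/\tilde F$ takes no value with real part below $3$.
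\qed
\end{proof}

The two lemmas give the following criterion.

\begin{theorem}\label{th:cm}
Let $\phi$ be holomorphic on $\Omega^N$ and real on $(0,\infty)^N$, with $\re(z_u\partial_u\phi)\ge0$ on $\Omega^N$ for every $u$. Then $(z_1\cdots z_N)^{-3}e^{-\phi(z)}$ is CM. In particular, this holds for every finite sum
\[
\phi(z)=\sum_pa_p\prod_uz_u^{\beta_{pu}},\qquad a_p\ge0,\quad\beta_{pu}\ge0,\quad\sum_u\beta_{pu}\le\frac12 .
\]
\end{theorem}
\begin{proof}
For $\theta\in[0,1]$ the function $F^\theta=(z_1\cdots z_N)^{-3}e^{-\theta\phi}$ is admissible. Fix a multi-index $j$ and a point $y\in(0,\infty)^N$. Applying Lemma~\ref{lem:step} $N$ times, we find that the real number $(-1)^{|j|}\partial^jF^\theta(y)$ is nonzero. It is continuous in $\theta$ and positive at $\theta=0$, so it is positive at $\theta=1$. In the particular case, every monomial has argument in $(-\pi/2,\pi/2)$ on $\Omega^N$, so the hypothesis holds.
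\qed
\end{proof}

\begin{theorem}\label{th:dec}
Suppose that $|p|\le n$ for all $p\in\mathcal P$, that $r_u\le r$ for all $u\in U$, and that $R\ge\kappa(n,r)$. Then a vector $\eta$ satisfying \eqref{eq:dec} exists.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:red} and \eqref{eq:ops}, it is enough to find numbers $\beta_u\le1-r_u/R$ for which $\prod_uz_u^{-\beta_u}\exp(-\sum_pa_pB_p(z))$ is CM. Since $nr=n+r-1$ when $n=1$ or $r=1$, one of the following three cases applies.

1) $R\ge r+6n$. Apply Theorem~\ref{th:cm} to $\phi=\sum_pa_p\prod_{u\in p}z_u^{1/(2n)}$, and then use \eqref{eq:ops} with $\lambda=2n/R$. This gives $\beta_u=6n/R$.

2) $n=2$ and $R\ge r+1$. Take \eqref{eq:stz} for the two-element sets and multiply it by $\exp(-a_p\sqrt{z_u})$ for each $p=\{u\}$. Then use \eqref{eq:ops} with $\lambda=2/R$. This gives $\beta_u=1/R$.

3) $R\ge nr$. For $l\ge1$ and $a>0$, Liouville's integral reads
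\begin{multline*}
\int_{(0,\infty)^{l-1}}\exp\Bigl(-\sum_{j<l}z_j\tau_j-\frac{z_l(a/l)^l}{\tau_1\cdots\tau_{l-1}}\Bigr)\prod_{j<l}\tau_j^{j/l-1}\,d\tau\\
=\frac{(2\pi)^{(l-1)/2}}{\sqrt l}\,e^{-a(z_1\cdots z_l)^{1/l}}\prod_{j<l}z_j^{-j/l}.
\end{multline*}
(After a Mellin transform in $a$, this is Gauss's multiplication formula.) So the right-hand side is CM. Use \eqref{eq:ops} with $l=|p|$ and $\lambda=l/R$. It follows that $e^{-a_pB_p(z)}\prod_{u\in p}z_u^{-(n-1)/R}$ is CM. The product over $p$ gives $\beta_u=r_u(n-1)/R$.

In all three cases the empty sets contribute only a positive constant.
\qed
\end{proof}

When $\mathcal P$ consists of one set of size $n$, the theorem says that $\Gamma(1+s)/\Gamma(1+s/R)^n$ is the moment function of a positive random variable for $R\ge n$. This one-dimensional case is not new. It belongs to the theory of moments of Gamma type and of Le Roy functions \cite{Jan,GHG,Sim}.

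\section{Application to the Hierarchical Game}

We now prove Theorem~\ref{th:main} and draw its consequences for equilibria. We use the following standard fact. If the $G_p$ are independent standard Gumbel variables, $\gamma>0$, and the $c_p$ are constants, then
\begin{equation}\label{eq:max}
\max_p\{c_p+\gamma G_p\}=\gamma\ln\sum_pe^{c_p/\gamma}+\gamma G,
\end{equation}
where $G$ is standard Gumbel. The maximizer is almost surely unique, is independent of $G$, and equals $p$ with probability proportional to $e^{c_p/\gamma}$.

\begin{proof}[of Theorem~\ref{th:main}(a)]
For $k<m$ take $\eta^k$ from Theorem~\ref{th:dec} with $U=W^{k+1}$, $\mathcal P=P^k$ and $R=R_k$. Let $\eta^m$ have independent standard Gumbel coordinates. Choose $\eta^1,\dots,\eta^m$ independent, and put $\xi_p=\gamma^k\eta^k_p$ for $p\in P^k$.

Fix $v$. Let $p_w$ be the maximizer in \eqref{eq:hard} at the point $v+\xi$, and let $\Delta_w=(h_w(v+\xi)-\psi_w(v))/\gamma_w$. We prove the following by induction on $k=m,\dots,1$:
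\begin{itemize}
\item the variables $\Delta_w$, $w\in W^k$, and $p_w$, $w\in W^k\cup\dots\cup W^m$, are mutually independent;
\item each of these $\Delta_w$ is standard Gumbel, and each of these $p_w$ has the law $(\pi_p)_{p\in P_w}$.
\end{itemize}
For $p\in P^k$ we have
\[
v_p+\xi_p+\sum_{u\in p}h_u(v+\xi)=g_p(v)+\gamma^k\Bigl(\eta^k_p+\frac1{R_k}\sum_{u\in p}\Delta_u\Bigr),
\]
where the sums are absent for $k=m$. By the induction hypothesis and \eqref{eq:dec}, the brackets are independent standard Gumbel variables, independent of the choices at levels $k+1,\dots,m$. The sets $P_w$ are disjoint, so \eqref{eq:max} completes the step.

For $p\in P_w$, the flow $\hat x_p(v+\xi)$ is the indicator of $p_w=p$ times the number of uses of $w$. That number depends only on the choices at earlier levels. By independence, $\E\hat x(v+\xi)$ satisfies the recursion \eqref{eq:logit}.
\qed
\end{proof}

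For the converse we show that the flows determine the law of $\xi$ in all directions that affect the choice. For $s\in\R^P$ put $s_w=\sum_{p\in P_w}s_p$. Define $A:\R^W\to\R^P$ and the space of circulations $L$ by
\begin{gather*}
(Ay)_p=y_w-\sum_{u\in p}y_u,\qquad p\in P_w,\\
L=\ker A^{T}=\Bigl\{s:\ s_o=0,\ \ s_u=\sum_{p\ni u}s_p\ \text{ for }u\ne o\Bigr\}.
\end{gather*}
Induction from level $m$ shows that $A$ is injective and that adding $Ay$ to $v$ adds $y_w$ to both $h_w$ and $\psi_w$. In particular, it changes neither $\hat x$ nor $x$.

\begin{lemma}\label{lem:cf}
If the network is regular and $\xi$ satisfies \eqref{eq:cons}, then
\begin{equation}\label{eq:cf}
\E e^{i\langle s,\xi\rangle}=\frac{\prod_{p\in P}\Gamma(1-i\gamma_ps_p)}{\prod_{u\ne o}\Gamma(1-i\gamma_us_u)},\qquad s\in L .
\end{equation}
\end{lemma}
\begin{proof}
We first show that, for any random vector $\xi$, the function $v\mapsto\E\hat x(v+\xi)$ determines the characteristic function of $\xi$ on $L$. Let $\varphi\in C_c^\infty(\R^P)$, and put
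\[
\partial_Q=\prod_{p\in Q}\partial_p,\qquad D_w=\sum_{p\in P_w}\partial_p,\qquad D=\prod_{u\ne o}D_u .
\]
Every $v$ has a unique representation $v=Ay-\sigma$ with $\min_{p\in P_w}\sigma_p=0$ for all $w$, namely with $y_w=h_w(v)$. So, up to a null set, $\R^P$ splits into cones indexed by the selections $(p_w)_{w\in W}$ for which $\sigma_{p_w}=0$. On such a cone, $y\in\R^W$ and the remaining $\sigma_p>0$ are linear coordinates. The change of variables is triangular with Jacobian $\pm1$. Integration over $\sigma_p\in(0,\infty)$ removes the derivative $\partial_p$ from $\varphi$. Summing over the cones and then integrating by parts in $y_o$, we get
\[
\int h_o\,\partial_P\varphi\,dv=\int y_o\,(D_oD\varphi)(Ay)\,dy=-\int(D\varphi)(Ay)\,dy .
\]
Fix $p_0\in P$ and integrate by parts on the left, using $\partial_{p_0}h_o=\hat x_{p_0}$. Apply the result to translates of $\varphi$ and take expectations. For $c\in L$ this gives
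\begin{equation}\label{eq:id}
\int\E\hat x_{p_0}(v+\xi)\;\partial_{P\setminus\{p_0\}}\varphi(v+c)\,dv=\E\,J(c-\xi),
\end{equation}
where $J(v)=\int(D\varphi)(v+Ay)\,dy$. The function $J$ is invariant under $L^\perp=\operatorname{im}A$ and has compact support on $L$. Hence, for $s\in L$,
\[
\int_Le^{i\langle s,c\rangle}\,\E J(c-\xi)\,dc
=C\;\E e^{i\langle s,\xi\rangle}\prod_{u\ne o}(-is_u)\int e^{i\langle s,v\rangle}\varphi(v)\,dv,
\]
with $C>0$ depending only on $A$. For each $s$ we can choose $\varphi$ so that the last integral is nonzero. No form $s_u$, $u\ne o$, vanishes identically on $L$: take the flow of an itinerary through $u$ minus the flow of a direct path of $o$. So \eqref{eq:id} determines $\E e^{i\langle s,\xi\rangle}$ on a dense subset of $L$, and by continuity on all of $L$.

Now let $G_p$, $p\in P$, and $G'_w$, $w\in W$, be independent standard Gumbel variables, independent of $\xi$. Put $\xi^0_p=\gamma_pG_p$ and $\zeta_p=\sum_{u\in p}\gamma_uG'_u$. By \eqref{eq:max} and induction on $k=m,\dots,1$, the vectors
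\[
\bigl(h_w(v+\xi^0)\bigr)_{w\in W^k}\qquad\text{and}\qquad\bigl(\psi_w(v+\zeta)+\gamma^kG'_w\bigr)_{w\in W^k}
\]
have the same law. Take expectations for $k=1$ and differentiate in $v$. This is allowed because $h_o$ and $\psi_o$ are Lipschitz and $\xi^0$ has a density. Together with \eqref{eq:cons} it gives
\[
\E\hat x(v+\xi^0)=\E\,x(v+\zeta)=\E\hat x(v+\zeta+\xi).
\]
By the first part, $\xi^0$ and $\zeta+\xi$ have the same characteristic function on $L$. Since $\langle s,\zeta\rangle=\sum_{u\ne o}\gamma_us_uG'_u$ for $s\in L$, we obtain \eqref{eq:cf}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b) and (c)]
Fix $k<m$ and a set $Q\subset P^k$ of non-direct paths. Define $s\in L$ as follows. Put $s_p=1$ on $Q$, put $s_p=-|Q\cap P_w|$ on one direct path of each $w\in W^k$, and put $s_p=0$ on all other paths of levels $1,\dots,k$. At levels $k+1,\dots,m$, split the incoming flow $s_u\ge0$ equally among the $q_u=|P_u|\ge2$ paths of $u$.

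First let $Q$ consist of $r_k$ paths that share a compound edge. Then $\Lambda=\max_u\gamma_us_u\ge r_k\gamma^{k+1}$. Suppose that $R_k<r_k$. Then $\gamma_ps_p<\Lambda$ for every $p$, because $\gamma_ps_p\le\gamma^k$ at levels up to $k$ and $\gamma_ps_p\le\Lambda/2$ at later levels. So the function
\[
M(\theta)=\prod_{p}\Gamma(1-\theta\gamma_ps_p)\Big/\prod_{u\ne o}\Gamma(1-\theta\gamma_us_u)
\]
is holomorphic near the segment $[0,1/\Lambda]$, and $M(1/\Lambda)=0$. By \eqref{eq:cf}, $M(\theta)=\E e^{\theta\langle s,\xi\rangle}$ for imaginary $\theta$. When a characteristic function is analytic at the origin, this integral representation remains valid for real $\theta$ up to the first singularity \cite[Theorem 7.1.1]{Luk}. Thus $\E e^{\langle s,\xi\rangle/\Lambda}=0$, which is impossible. Hence $R_k\ge r_k$.

Next let $Q$ consist of one path with $n_k$ compound edges. We have $|\Gamma(1-iy)|^2=e^{-\ell(\pi y)}$, where $\ell(y)=\ln(\sinh y/y)$ is even and convex, $\ell(0)=0$, and $\ell(y)\le|y|$. The modulus of \eqref{eq:cf} at the point $\omega s$, $\omega>0$, is at most $1$. With $y_u=\pi\omega\gamma_us_u$, this means
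\begin{equation}\label{eq:mod}
2\ell(\pi\omega\gamma^k)\ge\sum_{u:\,s_u>0}\bigl[\ell(y_u)-q_u\ell(y_u/q_u)\bigr].
\end{equation}
By convexity, each bracket is at least
\[
\ell(y_u)-2\ell(y_u/2)=\ln\Bigl(\frac{y_u}2\coth\frac{y_u}2\Bigr)\ge0 .
\]
Choose $\pi\omega\gamma^{k+1}=2e$. Then the $n_k$ brackets of level $k+1$ are at least $1$, and the left side of \eqref{eq:mod} is at most $4eR_k$. Hence $R_k\ge n_k/(4e)>n_k/11$, which proves (b).

For (c), let $o$ have $q$ direct paths and one path with $n$ compound edges, and let each of these edges have $q$ paths. Send the flow $1$ along the non-direct path and $-1/q$ along each direct path of $o$, and split equally at level $2$. In the same way as \eqref{eq:mod}, consistency implies
\[
\ell(Ry)+q\ell(Ry/q)\ge n\bigl[\ell(y)-q\ell(y/q)\bigr],\qquad y>0 .
\]
If this holds for arbitrarily large $q$, then $\ell(Ry)\ge n\ell(y)$, since $\ell'(0)=0$. As $\ell(y)/y\to1$ for $y\to\infty$, we get $R\ge n$.
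\qed
\end{proof}

We return to congestion. An equilibrium in \cite{DGG} is a cost vector $t$ such that $t_e=\tau_e(f_e)$ for all ordinary edges. Here $\tau_e$ is the cost function of the edge, and $f$ is the edge flow induced by \eqref{eq:logit} at $v(t)$, summed over the top-level correspondences with their demands. A \emph{fully informed equilibrium} is defined in the same way with $\E\hat x(v(t)+\xi)$ in place of $x(v(t))$. In it, no user can gain by changing paths at any number of levels at once.

\begin{theorem}\label{th:eq}
\begin{enumerate}
\item[(a)] Suppose that the condition of Theorem~\ref{th:main}(a) holds for each top-level correspondence. Then there are error laws, one for each of them, under which the equilibria of \cite{DGG} and the fully informed equilibria coincide, together with their flows, for all demands and all cost functions.
\item[(b)] Suppose that every path in $P$ has an ordinary edge lying on no other path. Then the model is consistent if and only if there is a random vector $\varepsilon$ of errors on the ordinary edges such that $\E\hat x(v(t+\varepsilon))=x(v(t))$ for all $t\ge0$.
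\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{th:main}(a), the two fixed point equations are the same.

(b) Given $\xi$, put $\varepsilon_e=-\xi_p$ on one private edge of each $p$, and $\varepsilon_e=0$ elsewhere. Conversely, given $\varepsilon$, put $\xi=v(\varepsilon)$. The vectors $v(t)$, $t\ge0$, fill the orthant $v\le0$, so \eqref{eq:cons} holds there. Any $v$ can be moved into this orthant by adding $Ay$, with the $y_w$ chosen sufficiently negative level by level, starting from level $m$. This changes neither side of \eqref{eq:cons}.
\qed
\end{proof}

As an example, take a layered acyclic graph in which every vertex other than the sink has an edge to the sink and at least one more outgoing edge. Regard each vertex as a correspondence, and each outgoing edge followed by the rest of the trip as a path. Then \eqref{eq:logit} is a nested recursive logit model \cite{MFF} with one parameter per layer, and all $n_k=1$. By Theorems~\ref{th:main} and \ref{th:eq}, its flows are those of shortest paths under additive random edge errors if and only if $\gamma^k/\gamma^{k+1}$ is at least the largest in-degree in layer $k+1$, for every $k<m$.

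The constants $6$ and $11$ are not claimed to be optimal. In particular, we do not know whether $R_k\ge n_k+r_k-1$ is sufficient when $n_k\ge3$ and $r_k\ge2$.

\begin{thebibliography}{99}

\bibitem{Car} Cardell, N.S.: Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. Econometric Theory 13, 185--213 (1997)

\bibitem{DS} Daganzo, C.F., Sheffi, Y.: On stochastic models of traffic assignment. Transportation Science 11, 253--274 (1977)

\bibitem{DB} Daly, A., Bierlaire, M.: A general and operational representation of generalised extreme value models. Transportation Research B 40, 285--305 (2006)

\bibitem{DZ} Daly, A., Zachary, S.: Improved multiple choice models. In: Determinants of Travel Choice, pp. 335--357. Saxon House (1978)

\bibitem{DGG} Dvurechensky, P., Gasnikov, A., Gasnikova, E., Matsievsky, S., Rodomanov, A., Usik, I.: Primal-dual method for searching equilibrium in hierarchical congestion population games. arXiv preprint (2016)

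\bibitem{Gal} Galichon, A.: On the representation of the nested logit model. arXiv:1907.08766

\bibitem{GHG} G\'orska, K., Horzela, A., Garrappa, R.: Some results on the complete monotonicity of Mittag-Leffler functions of Le Roy type. Fract. Calc. Appl. Anal. 22 (2019)

\bibitem{Jan} Janson, S.: Moments of Gamma type and the Brownian supremum process area. Probability Surveys 7, 1--52 (2010)

\bibitem{LS} Lieb, E.H., Sokal, A.D.: A general Lee--Yang theorem for one-component and multicomponent ferromagnets. Commun. Math. Phys. 80, 153--179 (1981)

\bibitem{Luk} Lukacs, E.: Characteristic Functions, 2nd edn. Griffin (1970)

\bibitem{Lup} Luparello, D.: A sequential foundation for two-level nested logit. arXiv:2610.38098

\bibitem{MFF} Mai, T., Fosgerau, M., Frejinger, E.: A nested recursive logit model for route choice analysis. Transportation Research B 75, 100--112 (2015)

\bibitem{McF} McFadden, D.: Modelling the choice of residential location. In: Spatial Interaction Theory and Planning Models, pp. 75--96. North-Holland (1978)

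\bibitem{OHA} Oyama, Y., Hara, Y., Akamatsu, T.: Markovian traffic equilibrium assignment based on network generalized extreme value model. arXiv:2009.02033

\bibitem{PY} Papandreou, G., Yuille, A.L.: Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In: Proc. ICCV (2011)

\bibitem{STZ} Sabot, C., Tarr\`es, P., Zeng, X.: The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. Ann. Probab. 45 (2017). arXiv:1507.04660

\bibitem{SS} Scott, A.D., Sokal, A.D.: Complete monotonicity for inverse powers of some combinatorially defined polynomials. Acta Math. 213 (2014). arXiv:1301.2449

\bibitem{Sim} Simon, T.: Remark on a Mittag-Leffler function of Le Roy type. Integral Transforms Spec. Funct. 33 (2022)

\bibitem{Wil} Williams, H.C.W.L.: On the formation of travel demand models and economic evaluation measures of user benefit. Environment and Planning A 9, 285--344 (1977)

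\end{thebibliography}
\end{document}
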